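# A SHORT PROOF OF LINEAR CONVERGENCE OF THE FORWARD-BACKWARD ALGORITHM UNDER AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Moudafi's linear convergence theorem for the forward-backward algorithm in a Hilbert space. The setting is a solvable inclusion with a $\tau$-cocoercive and a maximal monotone operator, stepsizes in $[\varepsilon,2\tau-\varepsilon]$, and a linear error bound for the unit-step residual. The proof makes two substitutions in one monotonicity inequality and then uses the triangle inequality. The rate is at least as good as the original one, and the error bound is needed only at the iterates. Hölder error bounds and consistent split problems are also treated.

**Keywords.** Forward-backward algorithm; Cocoercive operator; Error bound; Linear convergence; Split null-point problem.

**2020 Mathematics Subject Classification.** 47H05, 47J25, 65K10.

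## 1. INTRODUCTION AND PRELIMINARIES

Let $H$ be a real Hilbert space, and let $B:H\to 2^H$ be maximal monotone. Thus $\langle b-b',x-x'\rangle\ge0$ whenever $b\in Bx$ and $b'\in Bx'$, and no proper extension of $B$ has this property. Let $A:H\to H$ be $\tau$-cocoercive for some $\tau>0$, that is,

$$\langle Ax-Ay,x-y\rangle\ge\tau\|Ax-Ay\|^2,\qquad\forall x,y\in H.\tag{1.1}$$

We consider the null-point problem

$$\text{find } z\in H \text{ such that } 0\in Az+Bz,\tag{1.2}$$

and assume that its solution set $\Omega$ is nonempty. These assumptions hold throughout Sections 1 and 2. Two facts fix the notation. The first is Minty's theorem [7], which serves only to make the algorithm and its residual well defined.

**Fact 1.** For $y\in H$ and $\gamma>0$, exactly one point $q$ satisfies $y-q\in\gamma Bq$. It is denoted by $J_\gamma^B(y)$.

**Fact 2.** By this definition, the residual $Rx:=x-J_1^B(x-Ax)$ satisfies

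$$Rx-Ax\in B(x-Rx).\tag{1.3}$$

In particular, $Rx=0$ implies $x\in\Omega$.

Given $x_0\in H$ and stepsizes $\gamma_k>0$, the forward-backward algorithm is

$$x_{k+1}=J_{\gamma_k}^B(x_k-\gamma_kAx_k).\tag{1.4}$$

The main result of Moudafi [8, Proposition 2.3] assumes that $\gamma_k\in\,]\varepsilon,2\tau-\varepsilon[$ and that $d(x,\Omega)\le\sigma\|Rx\|$ on $H$, where $\varepsilon,\sigma>0$. It states that $(x_k)$ converges to some $x^*\in\Omega$ and that

$$\|x_k-x^*\|\le2\chi^{k/2}d(x_0,\Omega),\qquad\chi=\max\Big(0,\,1-\frac{\varepsilon}{2\tau\sigma^2\max(2,1/\varepsilon)^2}\Big).\tag{1.5}$$

The proof in [8] has three parts. Firm nonexpansiveness gives a descent estimate, the resolvent identity gives a comparison of stepsizes, and a theorem on Fejér monotone sequences [1, Theorem 5.12] gives the conclusion. This use of error bounds goes back at least to Tseng [11].

The closest other arguments that we know rely on averaged operators. Bauschke, Noll and Phan [2, Lemma 3.8 and Corollary 5.4] treat a fixed, boundedly linearly regular operator, and Borwein, Li and Tam [4] treat Hölder regularity. To obtain (1.5) in this way, one must still prove that the forward-backward map is averaged with the right constant, compare the stepsizes, and apply the Fejér theorem. Shen and Pan [9, Theorem 3.2] combine averagedness with the Krasnosel'skiĭ–Mann theorem. Under metric subregularity, they obtain an eventual rate for a constant stepsize in finite dimension.

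Here the descent estimate and the stepsize comparison are two instances of one inequality, (2.1). The resulting estimate also shows that the limit is a solution. The proof of (1.5) therefore uses no nonexpansiveness or averagedness theorem, resolvent identity, weak convergence, or prior knowledge that $\Omega$ is closed or convex. The individual estimates are classical and are credited in Remark 2.1; our contribution is the shorter route through them. Section 2 contains the proof and its Hölder variant, and Section 3 treats split problems.

## 2. THE MAIN CONVERGENCE RESULTS

The key estimate measures the progress of a step of size $\gamma$ directly by the unit-step residual.

**Proposition 2.1.** *Let $x\in H$, $\gamma\in\,]0,2\tau[$ and $x^+=J_\gamma^B(x-\gamma Ax)$. Then, for every $z\in\Omega$,*

$$\|x^+-z\|^2+\Big(1-\frac{\gamma}{2\tau}\Big)\min(1,\gamma)^2\,\|Rx\|^2\le\|x-z\|^2.\tag{$\star$}$$

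*Proof.* Put $u=x-x^+$. Since $u/\gamma-Ax\in B(x-u)$, the monotonicity of $B$ gives

$$\langle u-\gamma v,\,u-w\rangle\le0\qquad\text{whenever}\quad v-Ax\in B(x-w).\tag{2.1}$$

First take $v=w=Rx$, as (1.3) allows. By the Cauchy–Schwarz inequality,

$$\big(\|u\|-\gamma\|Rx\|\big)\big(\|u\|-\|Rx\|\big)\le\langle u-\gamma Rx,\,u-Rx\rangle\le0,$$

so $\|u\|\ge\min(1,\gamma)\|Rx\|$.

Next take $v=Ax-Az$ and $w=x-z$, which is allowed because $-Az\in Bz$. By (2.1) and (1.1),

$$\langle u,u-w\rangle\le\gamma\langle v,u-w\rangle\le\gamma\big(\|v\|\|u\|-\tau\|v\|^2\big)\le\frac{\gamma}{4\tau}\|u\|^2.$$

The left side equals $\frac12\big(\|u\|^2+\|x^+-z\|^2-\|x-z\|^2\big)$. Rearranging and inserting the lower bound for $\|u\|$ gives $(\star)$. $\square$

If $\varepsilon>0$ and $\gamma\in[\varepsilon,2\tau-\varepsilon]$, the coefficient of $\|Rx\|^2$ in $(\star)$ is at least

$$c:=\frac{\varepsilon\min(1,\varepsilon)^2}{2\tau}.$$

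We now prove the main result.

**Proposition 2.2.** *Let $(x_k)$ be generated by (1.4) with $\gamma_k\in[\varepsilon,2\tau-\varepsilon]$ for some $\varepsilon>0$. Suppose that, for some $\sigma>0$,*

$$d(x_k,\Omega)\le\sigma\|Rx_k\|,\qquad\forall k\in\mathbb N.\tag{2.2}$$

*Then $(x_k)$ converges in norm to some $x^*\in\Omega$, and*

$$\|x_k-x^*\|\le2\rho^{k/2}d(x_0,\Omega),\qquad\forall k\in\mathbb N,\tag{2.3}$$

*where $\rho=\max(0,1-c/\sigma^2)<1$ and $\rho^0=1$.*

*Proof.* Write $d_k=d(x_k,\Omega)$. Taking the infimum over $z$ in $(\star)$ gives

$$d_{k+1}^2\le d_k^2-c\|Rx_k\|^2.\tag{2.4}$$

Hence $d_k\le\rho^{k/2}d_0$ by (2.2). For $m\ge k$ and $z\in\Omega$, $(\star)$ also gives

$$\|x_k-x_m\|\le\|x_k-z\|+\|x_m-z\|\le2\|x_k-z\|.\tag{2.5}$$

Thus $\|x_k-x_m\|\le2d_k\to0$. The sequence is Cauchy, and its limit $x^*$ satisfies $\|x_k-x^*\|\le2d_k$ and $d(x^*,\Omega)=0$. Finally, $(\star)$ with $x=x^*$ and $\gamma=\gamma_0$ gives $c\|Rx^*\|^2\le d(x^*,\Omega)^2=0$, so $x^*\in\Omega$. $\square$

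Since $1/\max(2,1/\varepsilon)=\min(1/2,\varepsilon)\le\min(1,\varepsilon)$, we have $\rho\le\chi$. This proves Moudafi's theorem (1.5) in full. The inequality $\rho\le\chi$ is strict when $\varepsilon>1/2$ and $\chi>0$.

Under a Hölder error bound, only the scalar recursion changes.

**Proposition 2.3.** *In Proposition 2.2, replace (2.2) by*

$$d(x_k,\Omega)\le\sigma\|Rx_k\|^\eta,\qquad\forall k\in\mathbb N,\tag{2.6}$$

*where $\eta\in\,]0,1[$. Put $p=(1-\eta)/\eta$ and $\delta=c\sigma^{-2/\eta}$. Then*

$$d(x_k,\Omega)^2\le d(x_0,\Omega)^2\Big(1+p\,\delta\,d(x_0,\Omega)^{2p}\,k\Big)^{\frac{\eta}{\eta-1}},\qquad\forall k\in\mathbb N.\tag{2.7}$$

*Moreover, $(x_k)$ converges in norm to some $x^*\in\Omega$, with $\|x_k-x^*\|\le2d(x_k,\Omega)$.*

*Proof.* By (2.4) and (2.6), $d_{j+1}^2\le d_j^2(1-\delta d_j^{2p})$ for every $j$. To prove (2.7), we may assume $d_k>0$. Then $0<\delta d_j^{2p}<1$ for all $j<k$. Bernoulli's inequality $(1-t)^{-p}\ge1+pt$, valid for $0\le t<1$, gives

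$$d_{j+1}^{-2p}\ge d_j^{-2p}+p\delta.$$

Summing over $j<k$ yields (2.7). In particular $d_k\to0$, so the proof of Proposition 2.2 applies from (2.5) onward. $\square$

**Remark 2.1.** The ingredients have the following sources.

- The bound $\|u\|\ge\min(1,\gamma)\|Rx\|$ is the resolvent form of a projection lemma of Gafni and Bertsekas [6]. Its derivation by factoring a quadratic is known for projections [12] and proximal maps [3, Theorem 10.9].
- The bound with constant $1/(4\tau)$ is the transportation formula of Monteiro and Svaiter [10, Lemma 2.8]. In [10, Lemmas 2.9 and 5.1] it leads to forward-backward descent through enlargements of monotone operators.
- Inequality (2.5) is the usual Fejér argument behind [1, Theorem 5.12].
- The recursion in Proposition 2.3 is standard; see [4, Lemma 2.12].

**Remark 2.2.** By $(\star)$, the iterates stay in the closed ball with centre $z\in\Omega$ and radius $\|x_0-z\|$, so an error bound on that ball suffices. Also, (1.1) was used only with $y\in\Omega$. Propositions 2.1–2.3 therefore hold under this weaker assumption, with no continuity required of $A$.

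**Remark 2.3.** The exponent in (2.7) is that of [8, Proposition 2.4]. The constants printed there are different, and the Hölder bound is imposed on all of $H$. Read literally, that global hypothesis forces $\Omega=H$, so the printed estimate holds trivially.

To see this, note that $R$ is Lipschitz, say with constant $L$, and vanishes on $\Omega$. The global bound gives $d(x,\Omega)\le\sigma L^\eta d(x,\Omega)^\eta$, so $d(\cdot,\Omega)$ is bounded. If some $x\notin\Omega$ existed, $(\star)$ would give $x^+\ne x$ and place $\Omega$ in the half-space $\{z:\|x^+-z\|\le\|x-z\|\}$. Then $d(\cdot,\Omega)$ would be unbounded. This is why we impose (2.6) only at the iterates.

## 3. FEASIBILITY NULL-POINT PROBLEMS

We finish with the application considered in [8]. Let $B$ and $C$ be maximal monotone on real Hilbert spaces $H_1$ and $H_2$, and let $T:H_1\to H_2$ be a nonzero bounded linear operator. Assume that

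$$S=\{z\in H_1:\ 0\in Bz,\ 0\in C(Tz)\}$$

is nonempty. Fix $\lambda>0$ and put $Q=I-J_\lambda^C$ and $A=T^*QT$. With this choice, (1.4) is the iteration of Byrne, Censor, Gibali and Reich [5]. We recall the known reduction to (1.2).

Fact 1 gives $Qy\in\lambda C(y-Qy)$, and it shows that $Qy=0$ if and only if $0\in Cy$. The monotonicity of $C$ then yields

$$\langle Ax-Ax',x-x'\rangle\ge\|QTx-QTx'\|^2\ge\|T\|^{-2}\|Ax-Ax'\|^2.\tag{3.1}$$

Thus $A$ is $\|T\|^{-2}$-cocoercive.

If $z\in S$, then $QTz=0$, so $Az=0$ and $z\in\Omega$. Conversely, let $x\in\Omega$ and choose $z\in S$. Since $-Ax\in Bx$ and $0\in Bz$, monotonicity and (3.1) give

$$0\ge\langle Ax,x-z\rangle\ge\|QTx\|^2.$$

Hence $QTx=0$ and $Ax=0$, so $x\in S$. This proves $\Omega=S$.

Consequently, if $\gamma_k\in[\varepsilon,2\|T\|^{-2}-\varepsilon]$ for some $\varepsilon>0$ and (2.2) holds, Proposition 2.2 provides $x^*\in S$ such that

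$$\|x_k-x^*\|\le2\rho^{k/2}d(x_0,S),\qquad\rho=\max\Big(0,\,1-\frac{\varepsilon\min(1,\varepsilon)^2\|T\|^2}{2\sigma^2}\Big).$$
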